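# A sharp regularity threshold for uniqueness of viscosity solutions in economic models governed by DDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal control problems for scalar linear delay differential equations (DDEs) are considered, with arbitrary delay measures in state and control and with state-dependent control constraints. Fabbri (2006) showed that the value function is a viscosity solution of the associated Hamilton-Jacobi-Bellman (HJB) equation. His definition has no radial test functions, and he left uniqueness open.

The modulus of continuity that this definition needs for uniqueness is determined. Regularity is measured, on bounded sets, in the dual norm of the domain of the adjoint generator. Assume that the running payoff is locally Lipschitz and that the terminal payoff is zero or Lipschitz in that norm. Then the value function is the only solution that is Lipschitz in that norm. For every such problem and every weaker modulus, there are infinitely many solutions with that modulus. The uniqueness proof rests on a density theorem for test functions, valid for any semigroup generator in a Hilbert space. Further examples mark the limits of the verification theorem.

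**Key words:** viscosity solutions, delay differential equation, uniqueness, vintage models.

## 1 Introduction

Fabbri (2006) treats a family of economic and demographic control problems with delay by writing them in the Hilbert space $X=\mathbb R\times L^2(-R,0)$. The HJB equation contains an unbounded generator $A$ and, because of the delay in the control, an unbounded control operator. His viscosity solutions are defined through test functions whose gradient is continuous with values in $D(A^*)$. He proves that the value function $V$ is a solution, states a verification theorem, and leaves uniqueness open (Remark 5.10 there).

We keep that definition and ask how far it can be taken. Let $|\cdot|_-$ be the norm of the dual of $D(A^*)$. Let $\mathcal C_\omega$ be the class of continuous functions that have, on bounded sets, a multiple of the concave function $\omega$ as a modulus of continuity for $|\cdot|_-$. Suppose that the running payoff is locally Lipschitz and that the terminal payoff is $|\cdot|_-$-Lipschitz on bounded sets. Our main result (Theorem 4.9) is that
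$$V\text{ is the only viscosity solution in }\mathcal C_\omega\quad\Longleftrightarrow\quad \sup_{r>0}\frac{\omega(r)}r<\infty .$$
This holds for each such problem, whatever the delay measures. No growth condition is imposed on the solutions.

Two further results show where the method stops. If the terminal payoff is a $C^1$ function of the final stock with positive derivative, no test function touches $V$ during the last delay interval. Then no spatial regularity condition can single out $V$, and the hypothesis of the verification theorem is never met (Theorems 4.10 and 5.1). Moreover, the verification theorem holds for the Lipschitz data above, but it fails for running payoffs with any prescribed weaker modulus (Theorem 5.1).

**On the test functions.** Crandall and Lions (1990; 1991) add radial functions to the test functions. These supply the coercivity that produces extremum points in the comparison proof. Without them, even a bounded smooth function may be touched by no test function (Proposition 4.8).

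Our main tool (Theorem 4.5) shows that this cannot happen to a $|\cdot|_-$-Lipschitz function: each of its Fréchet subgradients is a limit of gradients of touching test functions. The touching points are found by a Baire category argument. The test functions are built from the $|\cdot|_-$-distances to a shrinking sequence of balls of $X$.

**A short account of the literature.** The closest uniqueness theorem we know is that of Fabbri (2008). It concerns a particular transport equation with boundary control, and uses radial test functions together with Lipschitz continuity in a weak norm. Weak norms also serve to handle unbounded control operators in Cannarsa et al. (1993).

For distributed delays, uniqueness theorems in Hilbert spaces are due to Carlier and Tahraoui (2009), de Feo et al. (2023) and, with delay in the control, de Feo (2023). They use larger classes of test functions and bounded control terms. Federico et al. (2010) and Federico and Tacconi (2014) study the regularity of solutions. Delays in the state can also be treated through path-dependent equations (Plaksin, 2019; Gomoyunov, 2026). We know of no earlier comparison theorem for the definition of Fabbri (2006).

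We borrow several devices. Inf-convolution and its use to produce subgradients are standard (Lasry and Lions, 1986; Clarke et al., 1998). We also use the differentiability theorem of Asplund (1968) and a weighted norm of the kind introduced for delay equations by Webb (1976).

**Plan.** Sections 2 and 3 describe the problem and its abstract form. Section 4 contains the density theorem, the uniqueness theorem and the examples showing sharpness. Section 5 concerns verification. The proofs are in Appendix A.

## 2 The problem

### 2.1 The delay state equation

Fix $R,T>0$ and write $y_s(\theta)=y(s+\theta)$ for $\theta\in[-R,0]$. The scalar state $y$ and control $u$ satisfy
$$\dot y(s)=N(y_s)+B(u_s),\qquad s\in[t,T]. \tag{1}$$
Here $N$ and $B$ are continuous linear functionals on $C([-R,0])$, which we identify with finite signed measures.

The vintage capital model of Boucekkine et al. (2005) has $N=0$ and $B=\delta_0-\delta_{-R}$. In the advertising model of Gozzi and Marinelli (2004), $N$ and $B$ describe forgetting and lagged response.

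### 2.2 The constraints and the target functional

A control $u\in L^2(t,T)$ is admissible if $\Gamma_-(y(s))\le u(s)\le\Gamma_+(y(s))$ almost everywhere. One maximizes $\int_t^TL_0(s,y(s),u(s))\,ds$ plus a terminal payoff. The following is assumed throughout.

**Hypothesis 2.1.** *The function $L_0:[0,T]\times\mathbb R^2\to\mathbb R$ is continuous. The functions $\Gamma_\pm$ are locally Lipschitz, $\Gamma_-\le0\le\Gamma_+$, and $|\Gamma_\pm(y)|\le a+b|y|$ for some $a,b>0$.*

## 3 The problem in Hilbert spaces

Let $X=\mathbb R\times L^2(-R,0)$, with norm $|\cdot|$ and elements $x=(x^0,x^1)$. Bounded sets and neighbourhoods always refer to this norm. The operator
$$A^*(\phi(0),\phi)=(N\phi,\phi'),\qquad Z:=D(A^*)=\{(\phi(0),\phi):\phi\in H^1(-R,0)\},$$
generates a $C_0$ semigroup, and so does its adjoint $A$. Put $|p|_Z^2=|p|^2+|A^*p|^2$. We regard $B$ as the continuous functional $(\phi(0),\phi)\mapsto B\phi$ on $Z$.

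The weak norm is
$$|x|_-=\sup\{\langle p,x\rangle:\ p\in Z,\ |p|_Z\le1\}.$$
Equivalently, $|x|_-=|\Lambda^{-1}x|$, where $\Lambda\ge1$ is the selfadjoint operator with domain $Z$ and $|\Lambda p|=|p|_Z$. The embedding $Z\subset X$ is compact, so weakly convergent sequences in $X$ converge for $|\cdot|_-$.

To make this norm concrete, put
$$P_x(\sigma)=x^0+\int_{-\min(\sigma,R)}^0x^1(\theta)\,d\theta,\qquad\sigma\ge0 .$$
For $p=(\phi(0),\phi)\in Z$, integration by parts gives
$$\langle p,x\rangle=\phi(-R)P_x(R)+\int_0^R\phi'(-\sigma)P_x(\sigma)\,d\sigma .$$
The map $p\mapsto(\phi(-R),\phi')$ is an isomorphism of $Z$ onto $\mathbb R\times L^2(-R,0)$. Hence
$$|x|_-\ \text{ is equivalent to }\ |P_x(R)|+\|P_x\|_{L^2(0,R)}. \tag{2}$$
In the vintage model, $P_x(\sigma)$ is the part of the existing capital that is still in use $\sigma$ units of time later.

We use the following standard facts on the structural state of (1); see Bensoussan et al. (1992, Chapter 4) and Fabbri (2006, Section 4 and Appendix A). For $x\in X$ and $u\in L^2(t,T)$ there is a unique $x(\cdot)\in C([t,T];X)$ such that
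$$\langle p,x(s)-x\rangle=\int_t^s\big(\langle A^*p,x(\tau)\rangle+u(\tau)Bp\big)\,d\tau\qquad\text{for all }p\in Z. \tag{3}$$
It satisfies
$$|x(s)-e^{(s-t)A}x|\le C\|u\|_{L^2(t,s)},\qquad |x(s)|_-\le C\big(|x|_-+\|u\|_{L^1(t,s)}\big). \tag{4}$$
The second bound follows from the variation of constants formula in $Z'$. The component $y=x^0(\cdot)$ solves the integrated form of (1),
$$y(s)=P_x(s-t)+\int_t^s\big(k_N(s-\tau)y(\tau)+k_B(s-\tau)u(\tau)\big)\,d\tau, \tag{5}$$
where $k_N(\sigma)=N([-\min(\sigma,R),0])$ and $k_B$ is defined in the same way.

Let $\mathcal U_{t,x}$ be the set of admissible controls; it contains $u=0$. Given $h:X\to\mathbb R$, define
$$V(t,x)=\sup_{u\in\mathcal U_{t,x}}\Big\{\int_t^TL_0(s,y(s),u(s))\,ds+h(x(T))\Big\}.$$

**Hypothesis 3.1.** *$L_0$ is Lipschitz in $(y,u)$ on bounded sets, uniformly in time, and $h$ is Lipschitz for $|\cdot|$ on bounded sets.*

**Hypothesis 3.2.** *$h$ is Lipschitz for $|\cdot|_-$ on bounded sets.*

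Hypothesis 3.2 holds for $h=0$. It also holds for any locally Lipschitz function of $\int_0^Re^{-\rho\sigma}P_x(\sigma)\,d\sigma$, which in the vintage model measures the discounted services of the remaining capital. Among the payoffs $h(x)=h_0(x^0)$ of Fabbri (2006) it allows only constants, and Theorem 4.10 shows that it cannot be dropped. Hypothesis 3.1 excludes utilities with infinite slope at zero consumption.

**Definition 3.3.** *A modulus is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A function $w\in C([0,T]\times X)$ belongs to $\mathcal C_\omega$ if for each $r$ there is $K$ such that*
$$|w(t,x)-w(t,\tilde x)|\le K\omega(|x-\tilde x|_-)\qquad\text{for } t\in[0,T],\ |x|,|\tilde x|\le r.$$
*For $\omega(r)=r$ we write $\mathcal L$.*

By concavity, $\mathcal L\subset\mathcal C_\omega$, with equality if $\omega(r)/r$ is bounded. Otherwise $\omega(r)/r\to\infty$ as $r\downarrow0$, and we call $\omega$ *non-Lipschitz*.

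**Proposition 3.4.** *Under Hypothesis 3.1, $V$ is continuous. If Hypothesis 3.2 also holds, then $V\in\mathcal L$, and $V$ is Lipschitz in $t$, uniformly for $x$ in bounded sets.*

*Proof.* See Appendix A. □

## 4 Viscosity solutions for the HJB equation

Put
$$H(t,x,p)=\max_{\Gamma_-(x^0)\le u\le\Gamma_+(x^0)}\{uBp+L_0(t,x^0,u)\},$$
$$\mathcal F(t,x,q,p)=q+\langle A^*p,x\rangle+H(t,x,p).$$
Note that $H$ is a continuous function of the three real variables $t$, $x^0$ and $Bp$. The HJB equation is $\mathcal F(t,x,\partial_tw,\nabla w)=0$, with $w(T,\cdot)=h$.

### 4.1 Definitions and a density theorem

**Definition 4.1.** *A test function is a $C^1$ function $\varphi(t,x)$ such that $\nabla\varphi$ is continuous with values in $Z$. The set $E^-w(t,x)$ consists of the pairs $(\partial_t\varphi,\nabla\varphi)(t,x)$, where $\varphi$ is a test function and $w-\varphi$ has a local minimum at $(t,x)$. The set $E^+w(t,x)$ is defined with local maxima.*

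We write $D^-w$ and $D^+w$ for the Fréchet subdifferential and superdifferential in $\mathbb R\times X$. Thus $E^\pm w\subset D^\pm w$.

**Definition 4.2** (Fabbri, 2006). *A function $w\in C([0,T]\times X)$ is a viscosity solution if $w(T,\cdot)=h$ and, for all $t\in[0,T)$ and $x\in X$,*
$$\mathcal F(t,x,q,p)\ge0\quad\text{for }(q,p)\in E^+w(t,x), \tag{6}$$
$$\mathcal F(t,x,q,p)\le0\quad\text{for }(q,p)\in E^-w(t,x). \tag{7}$$

The restriction $t<T$ is implicit in Fabbri's proof of existence.

**Proposition 4.3.** *Under Hypothesis 3.1, $V$ is a viscosity solution.*

*Proof.* This is Theorem 5.9 of Fabbri (2006) with slightly different data. We recall the argument in Appendix A. □

In the rest of this subsection $X$ may be any real Hilbert space and $A$ any generator of a $C_0$ semigroup, with $Z$, $\Lambda$ and $|\cdot|_-$ defined as above.

**Lemma 4.4.** *Let $f$ be $K$-Lipschitz for $|\cdot|_-$ near $x\in X$. Every Fréchet subgradient or supergradient $p$ of $f$ at $x$ lies in $Z$, and $|p|_Z\le K$.*

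*Proof.* Difference quotients give $|\langle p,\xi\rangle|\le K|\Lambda^{-1}\xi|$ for all $\xi\in X$. Since $\Lambda$ is selfadjoint, $p\in D(\Lambda)$ and $|\Lambda p|\le K$. □

**Theorem 4.5.** *Let $w$ be continuous on an open set $O\subset\mathbb R\times X$, with $|w(t,x)-w(t,\tilde x)|\le K|x-\tilde x|_-$ whenever both points lie in $O$. Let $(t,x)\in O$ and $(q,p)\in D^-w(t,x)$. Then there are $(t_n,x_n)\in O$ and $(q_n,p_n)\in E^-w(t_n,x_n)$ such that*
$$(t_n,x_n,q_n,p_n)\to(t,x,q,p)\ \text{ in }(\mathbb R\times X)^2,\qquad p_n\rightharpoonup p\ \text{ in }Z .$$
*The same holds for $D^+$ and $E^+$.*

*Proof.* See Appendix A. □

**Remark 4.6.** For such functions radial tests are redundant. Suppose that $A$ is dissipative, that the Hamiltonian is continuous on $\mathbb R\times X\times X$, and that $w$ satisfies (6). By the theorem, (6) holds on $D^+w$. Adding a nondecreasing $C^1$ radial function to $\varphi$ adds $\alpha x$ to the gradient, with $\alpha\ge0$. At a maximum point $\alpha x\in Z$ by Lemma 4.4, and $\langle A^*(\alpha x),x\rangle\le0$. Dropping this term gives the inequality required by Crandall and Lions. The case of (7) is symmetric.

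### 4.2 The uniqueness threshold

**Theorem 4.7.** *Let $v,w\in\mathcal L$. Suppose that $v$ satisfies (6), that $w$ satisfies (7), and that $v(T,\cdot)\le w(T,\cdot)$. Then $v\le w$ on $[0,T]\times X$.*

*Proof.* See Appendix A. □

The next example, which exists for every unbounded generator, shows that Theorem 4.5 fails under any weaker modulus.

**Proposition 4.8.** *For every non-Lipschitz modulus $\omega$ there is $g\in C^\infty(X)$, bounded together with all its derivatives, such that:*

1. *$|g(x)-g(\tilde x)|\le\omega(|x-\tilde x|_-)$ for all $x,\tilde x$;*
2. *$g$ is Lipschitz for each of the norms $|\Lambda^{-\theta}\cdot|$, $0\le\theta<1$;*
3. *$\nabla g(x)\notin Z$ for every $x$.*

*Proof.* See Appendix A. □

**Theorem 4.9.** *Assume Hypotheses 3.1 and 3.2, and let $\omega$ be a modulus.*

1. *If $\omega(r)/r$ is bounded, $V$ is the only viscosity solution in $\mathcal C_\omega$.*
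2. *Otherwise, with $g$ as in Proposition 4.8, all the functions*
$$w(t,x)=V(t,x)+(T-t)\big(c+\varepsilon g(x)\big),\qquad c\in\mathbb R,\ \varepsilon\ne0,$$
*are viscosity solutions in $\mathcal C_\omega$.*

*Proof.* Part 1 follows from Propositions 3.4 and 4.3 and Theorem 4.7.

In part 2, clearly $w\in\mathcal C_\omega$ and $w(T,\cdot)=h$. Suppose $(q,p)\in E^\pm w(t,x)$ with $t<T$. Then $p-\varepsilon(T-t)\nabla g(x)$ is a Fréchet supergradient or subgradient of $V(t,\cdot)$, so it lies in $Z$ by Lemma 4.4. As $p\in Z$, we get $\nabla g(x)\in Z$, a contradiction. Hence $E^\pm w(t,x)$ is empty, and (6) and (7) hold. □

### 4.3 Terminal payoffs and infinite horizon

**Theorem 4.10.** *Assume Hypothesis 3.1, with $h(x)=h_0(x^0)$, $h_0\in C^1(\mathbb R)$ and $h_0'>0$. Then*
$$E^+V(t,x)=E^-V(t,x)=\emptyset\qquad\text{for all }x\in X\text{ and all }t\in[0,T)\text{ with }t>T-R .$$
*Consequently, let $\max(0,T-R)<t_1<T$, and let $\vartheta\in C([0,T])$ be constant on $[0,t_1]$ with $\vartheta(T)=0$. Then $V(t,x)+\vartheta(t)$ is a viscosity solution.*

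*Proof.* See Appendix A. □

These solutions have exactly the same increments in $x$ as $V$. This obstruction does not arise with an infinite horizon, where there is no terminal payoff.

**Corollary 4.11.** *Let $L_0=e^{-\rho t}\ell(y,u)$, with $\ell$ bounded and Lipschitz. Let $\Gamma_\pm$ be globally $b_0$-Lipschitz, and let $\rho>\|N\|+b_0\|B\|$. Consider the bounded functions $v:X\to\mathbb R$ that are $|\cdot|_-$-Lipschitz on bounded sets. The infinite horizon value function $V_\infty$ is the only one among them for which $e^{-\rho t}v(x)$ satisfies (6) and (7) for all $t\ge0$. Uniqueness fails if the Lipschitz condition is replaced by any non-Lipschitz modulus.*

*Proof.* See Appendix A. □

## 5 The limits of the verification result

Let $t<T$. Call $u\in\mathcal U_{t,x}$ *certified* if there are $q\in L^1(t,T)$ and $p\in L^1(t,T;Z)$ such that $(q(s),p(s))\in E^-V(s,x(s))$ almost everywhere and
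$$\int_t^T\big(q(s)+\langle A^*p(s),x(s)\rangle+u(s)Bp(s)+L_0(s,y(s),u(s))\big)\,ds\ge0. \tag{8}$$

Theorem 6.4 of Fabbri (2006) asserts that certified controls are optimal when the payoffs are uniformly continuous. Its proof uses a lemma on Dini derivatives that fails for singular functions, a difficulty pointed out in related work by Federico et al. (2011). We show that the statement itself needs more regularity.

**Theorem 5.1.**

1. *Under Hypotheses 3.1 and 3.2, every certified control is optimal.*
2. *Let $N=0$, $B=\delta_0-\delta_{-R}$, $T\le R$, $\Gamma_-=0$, $\Gamma_+=1$ and $h=0$. For every non-Lipschitz modulus $\omega$ there is a bounded payoff $L_0=L_0(y)$ with modulus $\omega$ for which $u\equiv1$ is certified at $(t,x)=(0,0)$ but is not optimal.*
3. *Under the assumptions of Theorem 4.10, no control is certified.*

*Proof.* See Appendix A. □

## A Appendix: Proofs

The letter $C$ denotes constants that may depend on the data and on a bound for the initial states. Let $\Pi(u,y)$ be the point of $[\Gamma_-(y),\Gamma_+(y)]$ nearest to $u$. Admissible controls can be restricted and concatenated, so for $t\le s\le T$
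$$V(t,x)=\sup_{u\in\mathcal U_{t,x}}\Big\{\int_t^sL_0(\tau,y(\tau),u(\tau))\,d\tau+V(s,x(s))\Big\}. \tag{9}$$

**Lemma A.1.** *Let $x,\tilde x$ range over a bounded set, and let $u\in\mathcal U_{t,x}$. Then $u$, $y$ and $x(\cdot)$ are uniformly bounded, and*
$$|x(s)-x|\le|e^{(s-t)A}x-x|+C\sqrt{s-t},\qquad |x(s)-x|_-\le C(s-t). \tag{10}$$
*Moreover, put $P=P_{\tilde x-x}$. There is $\tilde u\in\mathcal U_{t,\tilde x}$, with scalar state $\tilde y$, such that*
$$|\tilde u-u|\le C|\tilde y-y|\ \text{ a.e.},\qquad |\tilde y(s)-y(s)-P(s-t)|\le C\|P\|_{L^1(0,T)}\ \text{ on }[t,T]. \tag{11}$$

*Proof.* By (5), the bound $|u|\le a+b|y|$ and Gronwall's lemma, $y$ and $u$ are bounded. Then (3) and (4) give the bound on $x(\cdot)$ and (10).

Solve (5) from $\tilde x$ with the feedback $\tilde u(s)=\Pi(u(s),\tilde y(s))$. This feedback is locally Lipschitz and of linear growth in $\tilde y$, so there is a unique solution on $[t,T]$. The control $\tilde u$ is admissible. The first bound in (11) follows from the local Lipschitz continuity of $\Gamma_\pm$.

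Put $e(s)=\tilde y(s)-y(s)-P(s-t)$. By (5),
$$|e(s)|\le C\int_t^s\big(|e(\tau)|+|P(\tau-t)|\big)\,d\tau .$$
Gronwall's lemma gives the second bound. □

**Proof of Proposition 3.4.** By (11), $\|\tilde y-y\|_\infty+\|\tilde u-u\|_\infty\le C|\tilde x-x|$. By (4) and linearity, $|\tilde x(T)-x(T)|\le C|\tilde x-x|$. Taking the supremum over $u$ and exchanging $x$ and $\tilde x$, we find that $V(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. Continuity in $t$ follows from (9) and the first bound in (10).

By (11) and (2) we also have
$$\|\tilde y-y\|_{L^1}+\|\tilde u-u\|_{L^1}\le C|\tilde x-x|_- .$$
Hence $|\tilde x(T)-x(T)|_-\le C|\tilde x-x|_-$ by (4). Under Hypothesis 3.2 this gives $V\in\mathcal L$. Then (9) and the second bound in (10) give $|V(t,x)-V(s,x)|\le C|t-s|$. □

**Proof of Proposition 4.3.** Let $\varphi$ be a test function with derivatives $(q,p)$ at $(t,x)$, where $t<T$. By the mean value theorem, (10) and the continuity of $\nabla\varphi$ in $Z$,
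$$\varphi(s,x(s))-\varphi(t,x)=q(s-t)+\langle p,x(s)-x\rangle+o(s-t).$$
With (3) this becomes
$$\varphi(s,x(s))-\varphi(t,x)=\int_t^s\big(q+\langle A^*p,x\rangle+u(\tau)Bp\big)\,d\tau+o(s-t) \tag{12}$$
as $s\downarrow t$, uniformly in $u\in\mathcal U_{t,x}$.

If $V-\varphi$ has a local maximum at $(t,x)$, then (9), (12) and the continuity of $H$ give $0\le(s-t)\mathcal F(t,x,q,p)+o(s-t)$. This proves (6).

If it has a local minimum, fix $u_0\in[\Gamma_-(x^0),\Gamma_+(x^0)]$. The feedback $u(\tau)=\Pi(u_0,y(\tau))$ is admissible and continuous, and $u(t)=u_0$. Now (9) and (12) give
$$q+\langle A^*p,x\rangle+u_0Bp+L_0(t,x^0,u_0)\le0 .$$
Maximizing over $u_0$ proves (7). □

For the next two proofs put $\mathbf X=\mathbb R\times X$, $\mathbf Z=\mathbb R\times Z$ and $|(t,x)|_-^2=t^2+|x|_-^2$. The symbol $\nabla$ denotes the full gradient in $\mathbf X$.

Let $\mathbf Y$ be the completion of $\mathbf X$ for $|\cdot|_-$. It is a Hilbert space whose dual is $\mathbf Z$, for the pairing that extends the scalar product of $\mathbf X$. So if a function is $C^1$ on an open subset of $\mathbf Y$, its restriction to $\mathbf X$ has a gradient that is continuous with values in $\mathbf Z$.

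**Lemma A.2.** *Let $\delta_n\downarrow0$ be positive and let $S_n=\{\eta\in\mathbf X:|\eta|\le\delta_n\}$ for $n\ge0$. Let $G:S_0\to\mathbb R$ satisfy $G(0)=0$ and be $2^{-n}$-Lipschitz for $|\cdot|_-$ on each $S_n$. Then there is a test function $\psi$ on $\mathbf X$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $|G|\le\psi$ on $S_0$.*

*Proof.* The ball $S_n$ is convex and weakly compact in $\mathbf X$, so it is closed and convex in $\mathbf Y$. Let $d_n$ be the distance to $S_n$ in $\mathbf Y$. As for any closed convex subset of a Hilbert space, $d_n^2$ is $C^1$ and its derivative has norm $2d_n$. Define
$$\psi_n(\eta)=\big(d_n(\eta)^2+|\eta|_-^4\big)^{1/2}.$$
This function is $C^1$ on $\mathbf Y\setminus\{0\}$, and its derivative has norm at most $1+2|\eta|_-$. On $S_n$, which is a neighbourhood of $0$ in $\mathbf X$, it equals $|\eta|_-^2$. Therefore $\psi_n$ is a test function on all of $\mathbf X$, and it vanishes at $0$ together with its gradient.

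Put $\psi=\sum_{n\ge1}2^{2-n}\psi_n$. This series converges uniformly on bounded sets, and so does the series of gradients in $\mathbf Z$. So $\psi$ is a test function, with $\psi(0)=0$ and $\nabla\psi(0)=0$.

Let $\eta\in S_0$, and let $\eta_n$ be the point of $S_n$ nearest to $\eta$ in $\mathbf Y$. Then $\eta_0=\eta$ and $G(\eta_n)\to0$. Both $\eta_n$ and $\eta_{n+1}$ lie in $S_n$, and
$$|\eta_n-\eta_{n+1}|_-\le d_n(\eta)+d_{n+1}(\eta)\le2d_{n+1}(\eta).$$
Hence
$$|G(\eta)|\le\sum_{n\ge0}|G(\eta_n)-G(\eta_{n+1})|\le\sum_{n\ge0}2^{1-n}d_{n+1}(\eta)\le\psi(\eta).\qquad\square$$

**Proof of Theorem 4.5.** It suffices to treat $D^-$. Write $\bar\zeta=(t,x)$ and $\bar\pi=(q,p)$. By Lemma 4.4, $\bar\pi\in\mathbf Z$, and the function
$$f(\xi)=w(\bar\zeta+\xi)-w(\bar\zeta)-\langle\bar\pi,\xi\rangle$$
is $2K$-Lipschitz for $|\cdot|_-$ in the space variable.

Fix $\varepsilon>0$. Choose $r\in(0,\varepsilon/4)$ such that $f$ is defined and $f(\xi)\ge-\varepsilon|\xi|$ for $|\xi|\le6r$.

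*Step 1: inf-convolution.* Put $\beta=\varepsilon/r$ and
$$F(z)=\inf_{|\xi|\le6r}\Big\{f(\xi)+\frac\beta2|z-\xi|^2\Big\},\qquad z\in\mathbf X .$$
Then $F$ is finite and locally Lipschitz, and $\frac\beta2|z|^2-F(z)$ is convex.

Let $z$ lie in $U=\{|z|<r\}$. If $\xi$ gives a value no larger than the one given by $0$, then $\frac\beta2|\xi|^2\le(\varepsilon+\beta|z|)|\xi|$, so $|\xi|\le4r$. Thus the infimum may be restricted to $|\xi|\le4r$, and
$$F(z)=\inf_{|\eta|\le5r}\Big\{f(z+\eta)+\frac\beta2|\eta|^2\Big\}\qquad(z\in U).$$
In particular $F$ is $2K$-Lipschitz for $|\cdot|_-$ in the space variable on $U$.

*Step 2: a point where the gradient is continuous in $\mathbf Z$.* A continuous convex function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set, and its gradient is norm continuous on that set (Asplund, 1968; Phelps, 1993, Chapter 2). So there is a dense $G_\delta$ subset $D$ of $U$ on which $\nabla F$ exists and is continuous with values in $\mathbf X$. By Lemma 4.4, $\nabla F(D)\subset\mathbf Z$.

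For large $j$, the operators $J_j(q,p)=(q,\,j(j-A^*)^{-1}p)$ are bounded from $\mathbf X$ to $\mathbf Z$. They converge strongly to the identity on $\mathbf Z$. Hence $\nabla F:D\to\mathbf Z$ is the pointwise limit of the continuous maps $J_j\nabla F$.

The set $D$ is a Baire space. A pointwise limit of continuous maps from a Baire space to a metric space has a dense set of continuity points. Fix such a point $z\in D$ and put $\pi=\nabla F(z)$.

*Step 3: the remainder.* Choose $\delta_n\downarrow0$ such that the ball of centre $z$ and radius $2\delta_n$ lies in $U$, and $|\nabla F-\pi|_{\mathbf Z}\le2^{-n}$ at the points of $D$ in that ball. Put
$$G(\eta)=F(z+\eta)-F(z)-\langle\pi,\eta\rangle .$$
If $z+\eta\in D$ and $|\eta|<2\delta_n$, the convexity in Step 1 gives, for all $\eta'$,
$$G(\eta')-G(\eta)\le2^{-n}|\eta'-\eta|_-+\frac\beta2|\eta'-\eta|^2 .$$
By density this holds for all $|\eta|<2\delta_n$.

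Now take $\eta,\eta'\in S_n$. Divide the segment between them into $j$ equal parts, add the inequalities, and let $j\to\infty$. The quadratic terms disappear, so $G$ is $2^{-n}$-Lipschitz for $|\cdot|_-$ on $S_n$. Let $\psi$ be the test function given by Lemma A.2.

*Step 4: return to $f$.* Let $(\xi_j)$ be a minimizing sequence for $F(z)$, with $|\xi_j|\le4r$ and errors $\epsilon_j\to0$. Using $\xi_j$ as a competitor for $F(z+\eta)$ gives
$$\langle\pi-\beta(z-\xi_j),\eta\rangle\le\epsilon_j-G(\eta)+\frac\beta2|\eta|^2 .$$
Taking the supremum over $|\eta|=\delta_n$, we obtain
$$|\pi-\beta(z-\xi_j)|\le\epsilon_j/\delta_n+2^{-n}+\beta\delta_n/2 .$$
Let $j\to\infty$ and then $n\to\infty$. We find $\xi_j\to\xi:=z-\pi/\beta$. So the infimum is attained at $\xi$, with $|\xi|\le4r<\varepsilon$ and $|\pi|\le5\beta r=5\varepsilon$.

For small $\eta$, use $\xi+\eta$ as a competitor for $F(z+\eta)$. This gives
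$$f(\xi+\eta)-f(\xi)\ge F(z+\eta)-F(z)\ge\langle\pi,\eta\rangle-\psi(\eta).$$
Therefore $\bar\pi+\pi\in E^-w(\bar\zeta+\xi)$.

Letting $\varepsilon\to0$ gives the required sequence. By Lemma 4.4, $|p_n|_Z\le K$. Together with $p_n\to p$ in $X$, this implies $p_n\rightharpoonup p$ in $Z$. □

We return to the delay problem. Let $\mu=|N|+|B|$ be the sum of the total variation measures, and define
$$m(\theta)=1+\mu([-R,\theta]),\qquad Qx=(x^0,x^1/m),\qquad \mathcal E(x)=1+\tfrac12\langle Qx,x\rangle .$$
The operator $Q$ is bounded, selfadjoint and coercive.

**Lemma A.3.** *There is $\kappa>0$ such that, whenever $Qx\in Z$,*
$$\langle A^*Qx,x\rangle+(a+b|x^0|)\,|BQx|\le\kappa\,\mathcal E(x).$$

*Proof.* Write $Qx=(\phi(0),\phi)$, so that $x=(\phi(0),m\phi)$. Then $\langle A^*Qx,x\rangle=x^0N\phi+\int_{-R}^0m\phi\phi'$. By Fubini's theorem,
$$2\int_{-R}^0m\phi\phi'=\phi(0)^2-\phi(-R)^2+\int\big(\phi(0)^2-\phi^2\big)\,d\mu\le(1+\|\mu\|)(x^0)^2-\int\phi^2\,d\mu .$$
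With $M=a+(1+b)|x^0|$ we also have
$$|x^0N\phi|+(a+b|x^0|)|B\phi|\le M\int|\phi|\,d\mu\le\frac12\int\phi^2\,d\mu+\frac12\|\mu\|M^2 .$$
The integrals of $\phi^2$ cancel. What remains is at most $C(1+(x^0)^2)\le2C\mathcal E(x)$. □

**Proof of Theorem 4.7.** Along the sequences of Theorem 4.5 we have $A^*p_n\rightharpoonup A^*p$ in $X$, $Bp_n\to Bp$ and $x_n\to x$. So $\mathcal F$ passes to the limit. Hence, for $0<t<T$,
$$\mathcal F\ge0\ \text{ on }D^+v,\qquad\mathcal F\le0\ \text{ on }D^-w. \tag{13}$$
Functions in $\mathcal L$ are bounded on bounded sets. They are also weakly sequentially continuous, because weakly convergent sequences converge for $|\cdot|_-$.

Suppose that $v(t_0,x_0)>w(t_0,x_0)$. By continuity we may assume $0<t_0<T$. Fix $\nu>0$ such that
$$\Delta:=v(t_0,x_0)-w(t_0,x_0)-\nu/t_0>0 .$$
Put $\Theta(t,x)=e^{-\kappa t}\mathcal E(x)$ and $c_0=\Theta(t_0,x_0)$. Choose $r$ so that $\Theta(t,x)\le c_0+1$ implies $|x|\le r-1$. Let $S=\sup|v|+\sup|w|$, the suprema being taken over $[0,T]\times\{|x|\le r\}$. Put $\chi(\sigma)=S\,(\sigma-c_0)_+^2$.

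For $t\in(0,T]$, $s\in[0,T]$ and $|x|,|z|\le r$, consider
$$\Phi(t,x,s,z)=v(t,x)-w(s,z)-\frac{|t-s|^2+|x-z|^2}{2\varepsilon}-\chi(\Theta(t,x))-\frac\nu t .$$
Its supremum is at least $\Delta$. Wherever $\Phi>0$ we have
$$t\ge\nu/S,\qquad|x|\le r-1,\qquad|t-s|^2+|x-z|^2\le2\varepsilon S. \tag{14}$$
Since $\Phi$ is weakly sequentially upper semicontinuous, it has a maximum point $(t,x,s,z)$.

Suppose that $t=T$ or $s=T$ along a sequence $\varepsilon\to0$. By (14), a subsequence of the points $x$ and $z$ has a common weak limit $\bar x$. Then $\Delta\le v(T,\bar x)-w(T,\bar x)\le0$, which is impossible. So for small $\varepsilon$ the maximum point is interior.

Put $q=(t-s)/\varepsilon$, $p=(x-z)/\varepsilon$ and $\alpha=e^{-\kappa t}\chi'(\Theta(t,x))\ge0$. Then
$$(q,p)\in D^-w(s,z),\qquad\big(q-\nu/t^2-\alpha\kappa\mathcal E(x),\ p+\alpha Qx\big)\in D^+v(t,x).$$
By Lemma 4.4, both $p$ and $\alpha Qx$ lie in $Z$, and $|p|_Z\le K$ with $K$ independent of $\varepsilon$. By the definition of $H$,
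$$H(t,x,p+\alpha Qx)\le H(t,x,p)+(a+b|x^0|)\,|B(\alpha Qx)| .$$
Subtract the two inequalities (13). The terms containing $\alpha$ vanish if $\alpha=0$, and otherwise their sum is nonpositive by Lemma A.3. We obtain
$$\frac{\nu}{T^2}\le\langle A^*p,x-z\rangle+H(t,x,p)-H(s,z,p).$$
The first term on the right is at most $K|x-z|$. The numbers $x^0$, $z^0$ and $Bp$ stay bounded, and $H$ is uniformly continuous on bounded sets of its three real arguments. By (14) the right side tends to $0$ with $\varepsilon$, a contradiction. □

The examples use the following property of a non-Lipschitz modulus:
$$\text{for all }M,c>0\text{ there is }\epsilon>0\text{ such that }\ \min(Mr,\epsilon)\le c\,\omega(r)\ \text{ for all }r\ge0. \tag{15}$$
Indeed, choose $r_0>0$ with $Mr\le c\,\omega(r)$ on $[0,r_0]$, and take $\epsilon=Mr_0$.

**Proof of Proposition 4.8.** The operator $\Lambda$ is unbounded. Using (15), choose numbers $\lambda_j\ge2^j$, for $j\ge1$, with three properties:

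- the intervals $[\lambda_j/2,\lambda_j]$ are disjoint;
- each has a nonzero spectral subspace for $\Lambda$;
- $\min(r,2/\lambda_j)\le2^{-j}\omega(r)$ for all $r\ge0$.

Take a unit vector $e_j$ in the $j$-th subspace, and define
$$g(x)=\sum_{j\ge1}\lambda_j^{-1}\sin\langle x,e_j\rangle .$$
Since $\sum\lambda_j^{-1}<\infty$, the function $g$ is smooth and bounded, with bounded derivatives.

For $0\le\theta\le1$ we have $|\langle\xi,e_j\rangle|\le\lambda_j^\theta|\Lambda^{-\theta}\xi|$. With $\theta=1$, the increment of the $j$-th term is at most $\min(|x-\tilde x|_-,2/\lambda_j)$, which gives 1. With $\theta<1$ we get 2, because $\sum\lambda_j^{\theta-1}<\infty$.

Finally, $\nabla g(x)=\sum_j\lambda_j^{-1}\cos\langle x,e_j\rangle\,e_j$. If this vector belonged to $Z$, we would have
$$|\Lambda\nabla g(x)|^2\ge\frac14\sum_j\cos^2\langle x,e_j\rangle .$$
The $e_j$ are orthonormal, so $\langle x,e_j\rangle\to0$ and the series diverges. This proves 3. □

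**Proof of Theorem 4.10.** Fix $(t,x)$ with $\tau:=T-t\in(0,R)$. For $0<\delta<\min(\tau,R-\tau)$, let $\xi\in X$ be determined by
$$P_\xi(\sigma)=\big(1-|\sigma-\tau|/\delta\big)_+ .$$
Then $P_\xi(\tau)=1$ and $\|P_\xi\|_{L^1(0,T)}\le\delta$. By (2), $|\xi|_-\le C\sqrt\delta$.

Let $0<\alpha\le1/|\xi|$ and $z\in\{x,\,x-\alpha\xi\}$. Apply Lemma A.1 to the initial states $z$ and $z+\alpha\xi$. They lie in a bounded set that does not depend on $\delta$ or $\alpha$. For any $u\in\mathcal U_{t,z}$, the running payoffs of $u$ and $\tilde u$ differ by at most $C\alpha\delta$, while
$$\tilde y(T)-y(T)\ge\alpha(1-C\delta).$$
On a compact interval containing all these final stocks, $h_0'\ge c>0$. Hence, for small $\delta$,
$$V(t,x+\alpha\xi)-V(t,x)\ge\frac{c\alpha}2,\qquad V(t,x)-V(t,x-\alpha\xi)\ge\frac{c\alpha}2 .$$

Let $\alpha\downarrow0$. If $(q,p)\in E^+V(t,x)$, the first inequality gives $\langle p,\xi\rangle\ge c/2$. If $(q,p)\in E^-V(t,x)$, the second gives the same bound. Thus $c/2\le C|p|_Z\sqrt\delta$ for all small $\delta$, which is absurd.

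For $t<t_1$ we have $E^\pm(V+\vartheta)=E^\pm V$, and Proposition 4.3 applies. For $t_1\le t<T$ the sets $E^\pm(V+\vartheta)$ are empty, because the argument above uses only increments in $x$. □

**Proof of Corollary 4.11.** Put $\rho_0=\|N\|+b_0\|B\|$. The construction of Lemma A.1, carried out on $[0,\infty)$, gives
$$|\tilde u-u|\le b_0|\tilde y-y|,\qquad|\tilde y(s)-y(s)|\le|P(s)|+\rho_0\int_0^s|\tilde y-y| .$$
Multiply by $e^{-\rho s}$, integrate over $[0,T]$ and let $T\to\infty$. With (2) we get
$$\Big(1-\frac{\rho_0}\rho\Big)\int_0^\infty e^{-\rho s}|\tilde y-y|\,ds\le\int_0^\infty e^{-\rho s}|P|\,ds\le C|\tilde x-x|_- .$$
So the bounded function $V_\infty$ is Lipschitz for $|\cdot|_-$.

By dynamic programming, $e^{-\rho t}V_\infty$ is the value function on $[0,T]$ for the terminal payoff $e^{-\rho T}V_\infty$. It therefore satisfies (6) and (7), by Proposition 4.3.

Let $v$ be another solution in the class. Adding a constant to $e^{-\rho t}v$ preserves (6) and (7). So Theorem 4.7 gives $|v-V_\infty|\le e^{-\rho T}\sup|v-V_\infty|$, and hence $v=V_\infty$.

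For a non-Lipschitz modulus, the functions $V_\infty+c+g$, $c\in\mathbb R$, are further solutions, as in the proof of Theorem 4.9. □

**Proof of Theorem 5.1.** *Part 1.* By Proposition 3.4 and (10), the function $s\mapsto V(s,x(s))$ is Lipschitz. Almost every $s$ is a point of differentiability of this function, is a Lebesgue point of $u$, and satisfies $(q(s),p(s))\in E^-V(s,x(s))$. At such a point, (12) gives
$$\frac d{ds}V(s,x(s))\ge q(s)+\langle A^*p(s),x(s)\rangle+u(s)Bp(s).$$
Integrating and using (8), we get $h(x(T))+\int_t^TL_0\,ds\ge V(t,x)$. So $u$ is optimal.

*Part 2.* We use a generalized Cantor function. Let $\gamma_0(y)=\min(y_+,T)$. Suppose that $\gamma_{j-1}$ has slope $2^{j-1}$ on a finite union $K_{j-1}$ of closed intervals and slope $0$ elsewhere.

Cut $K_{j-1}$ into finitely many short intervals. On each of them let $\gamma_j$ have the same endpoint values as $\gamma_{j-1}$, with slope $2^j$ on the first half and $0$ on the second. Outside $K_{j-1}$ put $\gamma_j=\gamma_{j-1}$. Then $K_j$ has measure $2^{-j}T$.

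The difference $\gamma_j-\gamma_{j-1}$ is $2^j$-Lipschitz, and it is uniformly as small as we wish if the intervals are short enough. By (15) we can arrange that it is bounded by $2^{-j}$ and has modulus $2^{-j}\omega$. The limit is then bounded and nondecreasing, and it has modulus $C\omega$. Dividing by $C$, we obtain a function $\gamma$ with modulus $\omega$ and $\gamma(0)=0<\gamma(T)$. It is locally constant outside the closed null set $K_\infty=\bigcap_jK_j$.

Take $L_0(y)=-\gamma(y)$. Since $T\le R$, equation (5) reads $y(s)=P_x(s-t)+\int_t^su$. So $u=0$ is always optimal, and
$$V(t,x)=-\int_0^{T-t}\gamma(P_x(\sigma))\,d\sigma .$$
In particular $V(0,0)=0$. The control $u\equiv1$ gives $y(s)=s$ and the payoff $-\int_0^T\gamma<0$, so it is not optimal.

Consider the trajectory $x(\cdot)$ of this control. By (5), $P_{x(s)}(\sigma)$ is the stock at time $s+\sigma$ if investment stops at time $s$. It therefore equals $s$ for $0\le\sigma\le T-s$.

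Let $s\in(0,T)\setminus K_\infty$. For $(t',x')$ near $(s,x(s))$, all the values of $P_{x'}$ on $[0,T-t']$ lie in an interval around $s$ on which $\gamma$ is constant. Hence $V(t',x')=-(T-t')\gamma(s)$ there, and
$$(\gamma(s),0)\in E^-V(s,x(s)).$$
With $q=\gamma$ and $p=0$ the integrand in (8) vanishes. So $u\equiv1$ is certified.

*Part 3.* By Theorem 4.10, $E^-V(s,x(s))$ is empty for all $s$ in the interval $(\max(t,T-R),T)$. □
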